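# Sharing Storage without Alignment: A Tight $\sqrt{\log n}$ Welfare Bound for Bounded Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that buy batteries and trade unused energy in a competitive spot market can move its price through their investments. Kalathil, Wu, Poolla and Varaiya showed that a pure Nash equilibrium of this game is socially optimal, and that one exists when demands are aligned. Otherwise there may be none. Does sharing still work?

We answer this for every joint distribution of bounded demands. If each of $n\ge2$ firms has demand in an interval of length $b$, a mixed equilibrium exists. In every equilibrium, total cost exceeds the optimum by at most $\pi_\delta b\sqrt{3\ln n}$, where $\pi_\delta$ is the tariff spread, and no coalition can save more than this by leaving. The order $\sqrt{\ln n}$ is best possible. The same order holds with several assets and any fixed linear dispatch model with bounded prices, including leakage, rate limits and congestion. This extension requires common asset prices, short positions, and that every nonzero portfolio loses money in the absence of demand. Without short positions, the loss can be linear in $n$.

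## I. When Does Sharing Work?

A community needs a certain amount of storage, but each member buys its own. A member that expects to sell energy prefers scarcity. A member that expects to buy prefers abundance. Why should their purchases add up to the right amount?

### A. The Promise of Spot Markets

Kalathil, Wu, Poolla and Varaiya [1] found that these motives can cancel exactly. For ideal storage and a two-period tariff, any pure Nash equilibrium of their investment game minimizes social cost. They proved existence under an *alignment condition*: each firm's expected demand, given total demand, is nondecreasing in that total.

### B. Challenges

The game is nonconvex, and [1] gives an example with no pure equilibrium. Firms then randomize, and their motives need not cancel in any realization. Independent randomization by $n$ firms suggests a capacity error, and a loss, of order $\sqrt n$. Price-taking approximations are unavailable, because an arbitrarily small purchase can flip the price for everyone.

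The physical model poses a second challenge. Leakage, rate limits and network capacities lie outside the analysis of [1]. In richer models, adding storage can raise some prices while lowering others.

### C. Research Contributions

All results concern bounded demands, simultaneous investments and a competitive daily market.

- *Social Welfare:* The game of [1] always has a mixed equilibrium. Every equilibrium loses at most $\pi_\delta b\sqrt{3\ln n}$ in total, however the demands are correlated.
- *Coalitional Stability:* The same quantity bounds the gain of any coalition that leaves.
- *Tightness:* For large $n$, some equilibria lose a constant multiple of this amount. The constant depends only on the ratio of storage cost to tariff spread.
- *General Technologies:* Existence and the $O(\sqrt{\ln n})$ bounds extend to several assets dispatched by a fixed linear program. This requires bounded prices, short positions and the other conditions B.1–B.4 below.
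- *Market Design:* If short positions are forbidden, a simple market with storage and rooftop PV has a pure equilibrium whose loss is linear in $n$.

### D. Related Work

Wang *et al.* extend [1] to single-peaked tariffs, again under alignment conditions [2]. Chakraborty *et al.* find core allocations for storage that is bought cooperatively [3]. Anupindi *et al.* [4] and Huang and Sošić [5] study strategic inventory purchases followed by trade at dual prices. The link between dual prices and the core is due to Owen [6]. Farrell observes that ownership by consumers can neutralize market power [7], and Crès and Tvede study related effects for local Cournot–Walras equilibria [8].

Roberts shows that large Cournot markets need not become competitive when prices respond discontinuously [9]. Feldman *et al.* obtain a relative loss of $O(1/\sqrt n)$ in large auctions with random participation [10]. Jiang *et al.* compute the loss from strategic operation of competing batteries under linear prices [11]. Those games differ from ours. Here prices jump, no exogenous noise is assumed, and the loss per firm is $O(\sqrt{\ln n}/n)$. We know of no earlier welfare bound of this kind for mixed equilibria of the game in [1].

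## II. Problem Formulation

There are $n\ge2$ firms, forming the set $\mathcal N$. The utility charges $\pi_h$ in the peak period and $\pi_\ell$ off peak. Storage costs $\pi_s$ per unit per day. Set
$$\pi_\delta=\pi_h-\pi_\ell,\qquad \gamma=1-\pi_s/\pi_\delta .$$
Firm $k$ has random peak demand $X_k$ and buys capacity $C_k\ge0$. Write $X_c$ and $C_c$ for the totals, $C_{-k}=C_c-C_k$, and $X_S=\sum_{k\in S}X_k$.

The spot price $\pi_{eq}$ is $\pi_h$ if $X_c>C_c$, and $\pi_\ell$ otherwise. If firm $k$ buys $c$, its expected daily cost is
$$J_k(c)=(\pi_s+\pi_\ell)c+\mathbb E[\pi_{eq}(X_k-c)],$$
with the price evaluated at total capacity $C_{-k}+c$. This is the *Storage Investment Game* of [1]. We assume the following.

- **A.1** Storage is viable: $0<\pi_s<\pi_\delta$.
- **A.2** Demand is inelastic, and each $X_k$ lies in a subinterval of $[0,\infty)$ of length $b$.
- **A.3** Storage is ideal and the network is unconstrained.
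- **A.4** Firms know the joint demand distribution and invest simultaneously.

The distribution is otherwise arbitrary and may have atoms.

An *equilibrium* consists of independent random investments $C_1,\dots,C_n$ such that each $C_k$ almost surely minimizes $J_k$. The investments have finite means and are independent of demand. The equilibrium is *pure* if they are deterministic. Let $J_k^*$ be the equilibrium cost of firm $k$.

A coalition $S$ that invests and operates alone pays
$$J^o(S)=\min_{c\ge0}\ \big\{\pi_sc+\pi_\ell\,\mathbb E[X_S]+\pi_\delta\,\mathbb E[(X_S-c)^+]\big\}.$$
The optimal social cost is $J^o(\mathcal N)$.

## III. Main Results: Ideal Storage

### A. Every Equilibrium Is Nearly Optimal

**Theorem 1.** *Under A.1–A.4, the Storage Investment Game has an equilibrium. Every equilibrium has the following properties, where $R=\pi_\delta b\sqrt{3\ln n}$.*

*(a) Social welfare: $\sum_kJ_k^*\le J^o(\mathcal N)+R$.*

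*(b) Coalitional stability: $\sum_{k\in S}J_k^*\le J^o(S)+R$ for every $S\subseteq\mathcal N$.*

*(c) No arbitrage: if $X_c$ has no atoms, then $\mathbb E[\pi_{eq}]=\pi_\ell+\pi_s$.*

*(d) Neutrality: a firm with $X_k\equiv0$ has $J_k^*=0$.*

*If $X_c$ has a density bounded by $\bar f$, then (a) and (b) also hold with*
$$R=\pi_\delta\max\{2b/n,\ 12\bar f b^2\ln n\}.$$

**Remark 1.** The bound applies to the whole community. For a million households, $R<6.5\,\pi_\delta b$, which is less than the peak surcharge on seven households each consuming $b$. If $\bar f=O(1/(b\sqrt n))$, the total loss tends to zero. □

**Remark 2.** Here is the idea. Let each firm separately consider buying $b/n$ extra units. None can gain. But the resulting price changes mostly move money between firms, so the losses from these deviations nearly sum to zero. Hence the firms are nearly indifferent to them.

A randomizing firm can be indifferent in this way at different investment levels only if its demand tracks its investment on the days when the price flips. Demands and investments are independent, so this is exponentially unlikely for many firms at once. Either the variance of the randomization that affects prices is $O(b^2\ln n)$, or price flips are so rare that the loss is negligible. □

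### B. The Logarithm Is Necessary

**Theorem 2.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. For every $n\ge n_0$, every $b>0$ and all prices satisfying A.1, there are demands in $[0,b]$ and an equilibrium with*
$$\sum_kJ_k^*\ \ge\ J^o(\mathcal N)+c_0\min\{\gamma,1-\gamma\}\,\pi_\delta b\sqrt{\ln n}.$$

**Remark 3.** In the construction, order $\ln n$ firms randomize, and the digits of total capacity reveal all their choices. Demand depends on those digits. The remaining firms absorb the fluctuations, each taking a share too small to exploit. □

## IV. Main Results: Non-ideal Storage and Networks

Now consider $M$ commodities, such as energy at each bus in each hour, line capacity and storage services. Firm $k$ has a random daily net requirement $X_k\in\mathbb R^M$. Endowments, including its share of line capacity, enter with a negative sign.

There are $d$ asset types with daily capital costs $s\in\mathbb R^d$. A portfolio $c$ supplies the commodities $Bc$. Each day, an aggregator observes $z=X_c-BC_c$ and meets it at least cost $G(z)$, using a linear program with right-hand side $z$. We retain A.4 and replace A.1–A.3 by the following.

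- **B.1** The program has finite value for every $z$, as when shortfalls can be covered at penalty prices. By duality, $G(z)=\max_{\lambda\in\Lambda}\lambda\cdot z$ for a finite set $\Lambda$. The *day type* $(\Lambda,B)$ may be random. It takes finitely many values and may be correlated with demand.
- **B.2** Without demand, every nonzero portfolio loses money: $s\cdot c+\mathbb E[G(-Bc)]>0$ for $c\ne0$.
- **B.3** Requirements are bounded: $\|X_k\|\le b$.
- **B.4** Every firm may take any position $C_k\in\mathbb R^d$ at cost $s\cdot C_k$, before the day type is drawn.

A negative position is a short sale. The firm receives the capital cost and pays the asset's daily rent. We call $s$ and the distribution of $(\Lambda,B)$ the *technology*. It can describe multi-period tariffs, leakage, rate limits, a fixed DC network, and PV with finitely many output profiles.

The clearing price is a maximizer $\lambda$ in B.1, and firm $k$ pays
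$$s\cdot C_k+\lambda\cdot(X_k-BC_k).$$
To break ties, fix $u_0\in\mathbb R^d$ that is orthogonal to no nonzero vector $B^\top(\lambda-\lambda')$. Rank $\Lambda$ by increasing $\lambda\cdot Bu_0$, ordering equal values in any fixed way, and choose the first maximizer.

Equilibria are defined as before, and now $J^o(S)=\min_{c\in\mathbb R^d}\{s\cdot c+\mathbb E[G(X_S-Bc)]\}$.

**Theorem 3.** *Under A.4 and B.1–B.4, an equilibrium exists. There is a constant $K$, depending only on the technology, such that for every $n\ge2$, every demand distribution, every equilibrium and every coalition $S$,*
$$\sum_{k\in S}J_k^*\le J^o(S)+Kb\sqrt{\ln n}.$$
*For a pure equilibrium, the last term can be dropped.*

The order is again best possible, because the equilibrium of Theorem 2 survives when short positions are allowed (Lemma 4 below).

**Example 1.** Short positions are needed in Theorem 3. Let $n$ be even. At midday, half the firms have 2 units of surplus PV each, and the others need 1 unit each. Every firm needs 1 unit in the evening. Grid energy costs 1 and exports earn nothing. Storage moves energy from midday to evening and costs $3/2$. Missing capacity is covered at penalty price 2, and $u_0=1$.

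The midday price, evening price and storage rent are $(0,1,1)$ when $0\le C_c<n/2$. They are $(1,1,0)$ when $C_c\ge n/2$.

Forbid short positions. Let each PV owner buy one unit and the others buy none. A PV owner pays $1/2$. Buying less would make it pay at least 1, and no firm gains by buying more. This is a pure equilibrium with social cost $5n/4$, while installing nothing costs $n$. □

## V. Market Implementation

For ideal storage and a two-period tariff, the spot market of [1] needs no modification. In richer settings, Example 1 shows that some firms may overbuild to support prices that favor them. Short positions let the other side respond. They are financial claims on asset rents, in the spirit of financial storage rights [12], so only the net position is installed. A negative net position requires an outside counterparty.

Three questions remain. Theorem 2 concerns the worst equilibrium, and we do not know whether the best one always has bounded loss. We have not estimated how $K$ grows with the network. Finally, our proofs use independent randomization, and do not cover correlated equilibria or strategic bidding in the daily market.

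## Appendix: Proofs

### A. Preliminaries

We use the notation of Section IV. Subtract $\pi_\ell\mathbb E[X_k]$ from each cost in the Storage Investment Game and divide by $\pi_\delta$. This gives the *scalar game*
$$M=d=B=u_0=1,\qquad \Lambda=\{0,1\},\qquad s=1-\gamma,$$
with positions restricted to $[0,\infty)$. It satisfies B.1 and B.2.

Below, $K$ denotes constants that depend only on the technology and may change from line to line. Let $\lambda(x)$ be the price at total investment $x$. Define
$$\lambda_k(c)=\lambda(C_{-k}+c),\qquad \phi_k(c)=s-\mathbb E[B^\top\lambda_k(c)],$$
$$p(\eta)=s-\mathbb E[B^\top\lambda(C_c+\eta)],\qquad \Phi(x)=s\cdot x+\mathbb E[G(X_c-Bx)].$$
However ties are broken, the firms' expected costs sum to $\mathbb E[\Phi(C_c)]$. Direct subtraction gives
$$J_k(c')-J_k(c)=(c'-c)\cdot\phi_k(c)+\mathbb E[(\lambda_k(c')-\lambda_k(c))\cdot(X_k-Bc')].\tag{1}$$

A *priority rule* selects the first maximizer in a fixed ordering of $\Lambda$, with one ordering per day type. Under any such rule,
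$$\lambda(x)\ne\lambda(x')\ \Longrightarrow\ (\lambda(x)-\lambda(x'))\cdot B(x'-x)>0.\tag{2}$$
Indeed, adding the two optimality inequalities gives the weak inequality. Equality would make both prices optimal at both points, and the rule would then select the same one.

In equilibrium, every feasible shift $\eta$ satisfies
$$0\le\sum_k\mathbb E[J_k(C_k+\eta)-J_k^*]\le n\,\eta\cdot p(\eta).\tag{3}$$
To see this, note that the sum equals
$$n\,\eta\cdot p(\eta)+\mathbb E[(\lambda(C_c+\eta)-\lambda(C_c))\cdot(X_c-BC_c)].$$
The last term is nonpositive because $\lambda(C_c)$ is a maximizer.

Lemmas 1 and 2 apply both under B.4 and to the scalar game. For these two lemmas, rescale so that $\|X_k\|\le1$.

**Lemma 1.** *In equilibrium, $\mathbb E\|C_k\|\le Kn$ and $|J_k^*|\le Kn$.*

*Proof.* We have $-\lambda(x)\cdot Bx\ge G(-Bx)-Kn$. By B.2 and homogeneity, there is $\alpha>0$ such that
$$\mathbb E[x\cdot(s-B^\top\lambda(x))]\ge\alpha\|x\|-Kn.\tag{4}$$
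Buying nothing shows that $J_k^*\le K$. By (4), $\sum_kJ_k^*\ge\alpha\mathbb E\|C_c\|-Kn$. Hence $\mathbb E\|C_c\|\le Kn$ and $J_k^*\ge-Kn$.

Now let firm $k$ halve its position, giving total $Y=C_c-C_k/2$. Its position is $C_c-Y$, so (4) gives $J_k^*\le Kn-\alpha\mathbb E\|Y\|$. Thus $\mathbb E\|Y\|\le Kn$. Finally, $C_k=2(C_c-Y)$. □

**Lemma 2.** *An equilibrium exists.*

*Proof.* As in the theory of discontinuous games [14], we exploit continuity of total cost. For $i\ge1$, restrict positions to $\|c\|\le i$. Compute prices at $C_c+\xi/i$, where $\xi$ is independent and uniform on the unit ball. Costs are now continuous, and a continuous game with compact metric strategy sets has a mixed equilibrium [13].

The proof of Lemma 1 applies uniformly in $i$. Along a subsequence, the strategies therefore converge weakly to laws with finite means, and the costs converge to limits $\hat J_k$. Let the $C_k$ be independent with these limiting laws. Total perturbed cost is within $K/i$ of expected social cost. Since $\Phi$ is continuous and bounded below,
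$$\mathbb E[\Phi(C_c)]\le\sum_k\hat J_k.\tag{5}$$

The price is locally constant away from the hyperplanes
$$\{x:(\lambda-\lambda')\cdot(X_c-Bx)=0\},\qquad B^\top(\lambda-\lambda')\ne0.$$
Fix a feasible $c$. For all but countably many $t>0$, the point $C_{-k}+c+tu_0$ almost surely avoids them. For such $t$, weak convergence gives $\hat J_k\le J_k(c+tu_0)$.

Our tie rule satisfies $\lambda(x+tu_0)\to\lambda(x)$ as $t\downarrow0$, so $\hat J_k\le J_k(c)$. Since $\sum_k\mathbb E[J_k(C_k)]=\mathbb E[\Phi(C_c)]$, (5) forces $J_k(C_k)=\hat J_k$ almost surely. □

**Lemma 3.** *Consider an equilibrium with unrestricted positions. There is a random priority rule, independent of everything else, under which it remains an equilibrium with the same costs and $p(0)=0$. Under this rule, define*
$$L_k=\mathbb E[C_k\cdot\phi_k(C_k)],\qquad L=\sum_kL_k.$$
*Then $\mathbb E[\phi_k(C_k)]=0$ and $L_k\ge0$. Moreover,*
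$$\sum_{k\in S}J_k^*\le J^o(S)+L\quad\text{for every }S,\tag{6}$$
$$\sum_k\mathbb E\|\phi_k(C_k)\|^2\le\mathbb E\|s-B^\top\lambda(C_c)\|^2.\tag{7}$$

*Proof.* For a direction $u$, the limit $\lambda^u(x)=\lim_{t\downarrow0}\lambda(x+tu)$ is a priority rule. It ranks prices by $\lambda\cdot Bu$ and then by the original order. Its costs satisfy $J_k^u(c)=\lim_{t\downarrow0}J_k(c+tu)\ge J_k^*$. Total cost does not depend on the rule, so $J_k^u(C_k)=J_k^*$ almost surely. Both properties persist under mixtures of these rules.

Let $p^u=s-\mathbb E[B^\top\lambda^u(C_c)]$. There are finitely many such vectors, and (3) gives $u\cdot p^u\ge0$ for every $u$. No hyperplane can therefore strictly separate them from the origin. Some mixture has $p(0)=0$, and we fix it.

The vectors $\phi_k(C_k)=\mathbb E[s-B^\top\lambda(C_c)\mid C_k]$ now have mean zero. By independence, they are projections onto mutually orthogonal subspaces of $L^2$. Bessel's inequality gives (7).

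If $C_k'$ is an independent copy of $C_k$, then (2) gives
$$L_k=\tfrac12\mathbb E[(C_k-C_k')\cdot(\phi_k(C_k)-\phi_k(C_k'))]\ge0.\tag{8}$$
Finally, $J_k^*=L_k+\mathbb E[\lambda(C_c)\cdot X_k]$. Since $p(0)=0$, every portfolio $c$ satisfies
$$\mathbb E[\lambda(C_c)\cdot X_S]=s\cdot c+\mathbb E[\lambda(C_c)\cdot(X_S-Bc)]\le s\cdot c+\mathbb E[G(X_S-Bc)].$$
This duality argument, as in [6], proves (6). □

**Lemma 4.** *Every equilibrium of the Storage Investment Game remains an equilibrium when negative positions are allowed.*

*Proof.* Work in the scalar game. For $t>0$, let firm $k$ reduce its investment by $t$ whenever $C_k\ge t$. Sum the resulting equilibrium inequalities:
$$0\le\sum_k\mathbb E\Big[\mathbf 1_{\{C_k\ge t\}}\Big(-t\big(s-\mathbf 1_{\{X_c>C_c-t\}}\big)+(X_k-C_k)\mathbf 1_{\{C_c-t<X_c\le C_c\}}\Big)\Big].$$
When $X_c\le C_c$, nonnegativity of demand gives
$$\sum_{k:\,C_k\ge t}(X_k-C_k)\le t\,\#\{k:0<C_k<t\}.$$
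Divide by $t$ and let $t\downarrow0$ to obtain
$$\sum_k\mathbb E\big[\mathbf 1_{\{C_k>0\}}(s-\mathbf 1_{\{X_c\ge C_c\}})\big]\le0.$$

Both $\mathbf 1_{\{C_k>0\}}$ and $s-\Pr(X_c\ge C_c\mid C_k)$ are nondecreasing in $C_k$, so their covariance is nonnegative. Hence
$$\big(s-\Pr(X_c\ge C_c)\big)\sum_k\Pr(C_k>0)\le0.$$
It follows that $\Pr(X_c\ge C_c)\ge s$. This also holds if all investments vanish.

For $c<0$, we therefore have $\phi_k(c)\le0$, and
$$J_k(c)=c\,\phi_k(c)+\mathbb E[X_k\mathbf 1_{\{X_c>C_{-k}+c\}}]\ge J_k(0)\ge J_k^*.\qquad\square$$

### B. Proof of Theorem 1

Existence follows from Lemma 2. Fix an equilibrium, apply Lemma 4, and adopt the rule of Lemma 3.

If $X_c$ has no atoms, ties have probability zero and $p(0)=0$ is part (c). If $X_k\equiv0$, then $0\le L_k=J_k^*\le J_k(0)=0$, which is part (d).

By (6), it remains to bound $L$. Translating a firm's demand and position by the same amount changes neither prices nor $L$. After translating and rescaling, assume $0\le X_k\le1$.

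*Step 1: The relevant investments are bounded.* Let $c$ minimize $J_k$. If $c>1$, take $c'=1$ in (1). The expectation there is nonpositive, so $\phi_k(c)\le0$. If $c<0$, taking $c'=0$ similarly gives $\phi_k(c)\ge0$.

Call $k$ *active* if $\phi_k(C_k)$ is not almost surely zero. This variable has mean zero, so an active firm has a minimizer with $\phi_k>0$ and one with $\phi_k<0$. The former is at most 1 and the latter is at least 0. Since $\phi_k$ is nondecreasing, all its minimizers lie in $[0,1]$.

Inactive firms have $L_k=0$. In the rest of this proof, sums run over active firms. Put $Z_k=C_k-\mathbb E[C_k]$ and $\sigma^2=\sum\mathbb E[Z_k^2]$. The price $\lambda(C_c)$ is Bernoulli with mean $s$, so (7) and Cauchy–Schwarz give
$$L=\sum\mathbb E[Z_k\phi_k(C_k)]\le\sigma\sqrt{s(1-s)}\le\sigma/2.\tag{9}$$

*Step 2: Large variance also makes $L$ small.* Let $t=1/n$ and $w=\lambda(C_c)-\lambda(C_c+t)\in\{0,1\}$. Then $p(t)=\mathbb E[w]$. By (1),
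$$\Delta_k:=J_k(C_k+t)-J_k^*=t\,\phi_k(C_k)+\mathbb E[w(C_k+t-X_k)\mid C_k].$$
We have $\Delta_k\ge0$ and $Z_k\le1$. Thus (3) gives $\sum\mathbb E[Z_k\Delta_k]\le\mathbb E[w]$. Setting
$$V_k=Z_k(C_k+t-X_k),\qquad V=\sum V_k,$$
we obtain
$$L/n\le\mathbb E[w(1-V)]\le\mathbb E[(1-V)^+].\tag{10}$$

Condition on the demand vector $X$. The $V_k$ are then independent with means $\mathbb E[Z_k^2]$, and $|V_k|\le\frac32|Z_k|\le\frac32$. Since $e^x\le1+x+\frac23x^2$ for $|x|\le\frac12$,
$$\mathbb E[e^{-V_k/3}\mid X]\le1-\tfrac13\mathbb E[Z_k^2]+\tfrac16\mathbb E[Z_k^2]\le e^{-\mathbb E[Z_k^2]/6}.$$
Combining this with (10) and $x^+\le3e^{x/3-1}$ yields
$$L\le3e^{-2/3}\,n\,e^{-\sigma^2/6}\le2n\,e^{-\sigma^2/6}.\tag{11}$$

*Step 3: Conclusion.* If $\sigma^2\le12\ln n$, then (9) gives $L\le\sqrt{3\ln n}$. Otherwise (11) gives $L\le2/n\le\sqrt{3\ln n}$. Restoring units proves (a) and (b).

Under the density assumption, each rescaled $\phi_k$ is $\bar fb$-Lipschitz. Then (8) gives $L\le\bar fb\,\sigma^2$. Using this in place of (9) proves the last claim. □

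### C. Proof of Theorem 2

We first use the scalar game with $s=1/2$, allowing signed demands and positions.

*Step 1: Strategies.* Let $m\ge3$ be odd and put $\delta=4^{-m-1}$. Suppose
$$N:=n-m\ge6(2+244m)/\delta.$$
For large $n$, we can choose such an $m$ with $m\ge\frac12\ln n$.

Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs and let $\omega_k=1-4^{-k}$. Firm $k\le m$ chooses $\varepsilon_k\omega_k$. The other firms choose 0. Write
$$q(\varepsilon)=\sum_{k\le m}\varepsilon_k\omega_k,\qquad \Sigma(\varepsilon)=\sum_{k\le m}\varepsilon_k,$$
and let $\mathcal Q$ be the range of $q$.

Every partial sum of investments is within less than $1/3$ of the corresponding sum of signs. Two separation properties follow by summing a geometric series.

(i) If $\Sigma(\varepsilon)\ne\Sigma(\varepsilon')$, then $|q(\varepsilon)-q(\varepsilon')|>4/3$.

(ii) If the sums agree and the first differing index $i$ has $\varepsilon_i=-1$, then
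$$\tfrac43\,4^{-i}<q(\varepsilon)-q(\varepsilon')<\tfrac83\,4^{-i}.$$

In particular, points of $\mathcal Q$ are more than $4\delta$ apart.

Let $p_0$ and $p_1$ be the probabilities that $m-1$ signs sum to 0 and to 2. These are the two largest point masses of that sum. Also $P:=\Pr(|\Sigma|=1)=p_0+p_1\le2p_0$.

*Step 2: Demands.* Let $\tau$ be the odd function with $\tau(x)=\min\{x,(2\delta-x)^+\}$ for $x\ge0$. Define
$$U_k(x)=-\sum_{\varepsilon:\,|\Sigma(\varepsilon)|=1}\varepsilon_k\,\tau(x-q(\varepsilon)),$$
$$W(x)=\big(\operatorname{dist}(x,\ \mathcal Q\cup\{y:|y|\ge2\})-\delta/6\big)^+.$$
These functions are even, piecewise linear and 1-Lipschitz. They vanish outside $(-2,2)$.

Let $\operatorname{clip}$ denote projection onto $[-2,2]$. For $k\le m$, put
$$h_k(c)=\mathbb E[\operatorname{clip}(C_{-k}+c)],\qquad \kappa_k=\omega_k+h_k(\omega_k)/P.$$
The function $h_k$ is odd and nondecreasing. It is $3P$-Lipschitz, because $|C_{-k}+c|<2$ is compatible with at most three values of the sum of the other signs. Hence $0\le\kappa_k\le4$. Moreover, $c\,h_k(c)$ is nondecreasing on $[0,\infty)$ and $6P$-Lipschitz on $[0,1]$.

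Let $T$ be uniform on $[-2,2]$, and set
$$X_k=-\kappa_kU_k'(T)-240\,W'(T)\quad(k\le m),\qquad X_k=\frac{T-\sum_{i\le m}X_i}{N}\quad(k>m).$$
Then $X_c=T$. We have $|X_k|\le244$ for $k\le m$, and $|X_k|\le\delta/6$ for $k>m$.

*Step 3: The randomizing firms play best responses.* For $k\le m$, integrating over $T$ gives
$$4J_k(c)=c\,h_k(c)+\kappa_k\mathbb E[U_k(C_{-k}+c)]+240\,\mathbb E[W(C_{-k}+c)].\tag{12}$$
This is even in $c$, and its last two terms vanish at $c=\omega_k$.

The function $U_k$ is bounded by $\delta$ and supported within $1/2$ of $\pm1$. For any $c$, at most two values of the sum of the other signs can reach this support. Therefore
$$\mathbb E[U_k(C_{-k}+c)]\ge-P\delta.\tag{13}$$
Write $c=\omega_k+x\ge0$. There are three cases.

If $|x|\le\delta$, the first term of (12) changes by $\kappa_kPx+Px^2$. The second equals $-\kappa_kPx$ and the third is nonnegative. The deviation does not help.

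If $x>\delta$, the first term increases by at least $\kappa_kP\delta$. By (13), the deviation does not help.

Finally, let $x=-z$ with $\delta<z\le\omega_k$. The first two terms together fall by at most $10Pz$. Choose $j$ with $4^{-j}<z\le4^{1-j}$. Consider the event that $\Sigma=1$ and, if $j\le m$, that $\varepsilon_j=1$. Given $\varepsilon_k=1$, it has probability at least $p_0/2\ge P/4$.

On this event, take $q'\in\mathcal Q$ with $q'<q(\varepsilon)$. In case (ii), the first differing index cannot be $j$. Properties (i) and (ii) then show that $q(\varepsilon)-q'$ is either above $4z/3$ or below $2z/3$. Also $q(\varepsilon)-z\in(-1/3,4/3)$. Hence
$$W(q(\varepsilon)-z)\ge z/3-\delta/6\ge z/6.$$
The third term of (12) is at least $240\cdot\frac P4\cdot\frac z6=10Pz$. Thus $\pm\omega_k$ are global minimizers.

*Step 4: The other firms play best responses.* By symmetry, $\Pr(T>C_c)=1/2$. For $k>m$, it follows that
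$$J_k(x)-J_k(0)=\mathbb E\big[(x-X_k)(\mathbf 1_{\{T>C_c\}}-\mathbf 1_{\{T>C_c+x\}})\big].$$
For $|x|\ge\delta/6$, the integrand is nonnegative.

For $|x|<\delta/6$, it vanishes unless $|\Sigma|=1$ and $T=q(\varepsilon)+y$ with $y$ between 0 and $x$. At such points, $X_i=\kappa_i\varepsilon_i$ for $i\le m$. Given $|\Sigma|=1$, both $q(\varepsilon)$ and the signs have mean zero. The difference therefore equals
$$\frac P4\int_0^x\Big(x-\frac yN\Big)dy=\frac{Px^2}4\Big(1-\frac1{2N}\Big)\ge0.$$

*Step 5: The loss.* Social cost is $\Phi(x)=\frac12\mathbb E|T-x|\ge|x|/2$, with minimum $\Phi(0)=1/2$. Since $\mathbb E[\Sigma^2]=m$ and $\mathbb E[\Sigma^4]\le3m^2$, Hölder's inequality gives $\mathbb E|\Sigma|\ge\sqrt{m/3}$. The loss is at least $\frac12\sqrt{m/3}-\frac23$.

Add 250 to each demand and position, then multiply by $b/500$. All demands and positions now lie in $(0,b)$. This proves the theorem for $s=1/2$.

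For other $s$, use these demands with probability $\beta=2\min\{s,1-s\}$. Otherwise set every demand to 0 if $s<1/2$, and to $b$ if $s>1/2$. In the first case, the new cost at $c\ge0$ is $\beta J_k(c)$. In the second, it is at least $\beta J_k(c)+(1-\beta)b$, with equality for $c\le b$. The equilibrium persists. On $[0,nb]$, social cost is $\beta$ times the old one plus a constant, so the loss is at least $\beta$ times the old loss. □

### D. Proof of Theorem 3

Existence follows from Lemma 2. Rescale to $b=1$, fix an equilibrium, and adopt the rule of Lemma 3. A pure equilibrium has $L=0$ by (8). In view of (6), it remains to prove $L\le K\sqrt{\ln n}$.

Let $\Omega$ consist of the demands, the day type and the priority rule. It is independent of the investments. Index by $j$ all pairs of prices $\lambda,\lambda'$ of a common day type with $B^\top(\lambda-\lambda')\ne0$. Write $v_j=\lambda-\lambda'$ and $e_j=B^\top v_j$.

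The $e_j$ span $\mathbb R^d$. Otherwise the expression in B.2 would be linear along some line through the origin, and could not be positive in both directions. Hence $E_0=\sum_je_je_j^\top$ is positive definite.

We use Stewart's theorem [15]: if $E$ has full column rank, then $(E^\top DE)^{-1}E^\top D$ is bounded uniformly over positive diagonal matrices $D$. Thus, for all positive weights $y_i$,
$$\Big\|\Big(\sum_iy_ie_ie_i^\top\Big)^{-1}y_je_j\Big\|\le K.\tag{14}$$

*Step 1: Every minimizer $c$ of $J_k$ satisfies*
$$c\cdot\phi_k(c)\le K\|\phi_k(c)\|.\tag{15}$$
We use a cone decomposition as in [16]. The hyperplanes $e_j^\perp$ divide $\mathbb R^d$ into finitely many pointed cones. Scale their generators $u$ so that each $|e_j\cdot u|$ is either 0 or at least $D_0=\max_j\|v_j\|$.

Write $c=\sum_i\alpha_iu_i$, with $\alpha_i\ge0$ and the $u_i$ generators of one cone. Put $\tilde c=\sum_i\min\{\alpha_i,1\}u_i$, so that $\|\tilde c\|\le K$.

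Suppose $v=\lambda_k(\tilde c)-\lambda_k(c)\ne0$, and let $e=B^\top v$. By (2), $e\cdot(c-\tilde c)>0$. Hence $e$ is nonnegative on the cone, and $e\cdot u_i>0$ for some $i$ with $\alpha_i>1$. This gives $e\cdot\tilde c\ge D_0\ge v\cdot X_k$.

The expectation in (1) with $c'=\tilde c$ is therefore nonpositive. Thus $(\tilde c-c)\cdot\phi_k(c)\ge0$, proving (15).

*Step 2: Choosing a common deviation.* Let $\delta=n^{-5}$ and $\epsilon=n^{-9}$. Let $g$ be an independent standard Gaussian vector in $\mathbb R^d$. As in Gaussian variational approximation [17], choose an invertible matrix $A$ minimizing
$$\mathbb E[\Phi(C_c+Ag)]+\tfrac\delta2\operatorname{tr}(A^\top E_0A)-\epsilon\ln|\det A|.$$
A minimizer exists, because the objective diverges as $\|A\|\to\infty$ or $\det A\to0$. The map $\eta\mapsto\mathbb E[\Phi(C_c+\eta)]$ is convex and Lipschitz, with gradient $p(\eta)$ almost everywhere. Stationarity gives
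$$\mathbb E[p(Ag)g^\top]+\delta E_0A=\epsilon A^{-\top}.\tag{16}$$

Fix $\Omega$. The price is constant on the interiors of finitely many polyhedra. On crossing a facet of type $j$ in direction $e_j$, it jumps by $-v_j$. Gaussian integration by parts gives
$$\mathbb E_g[\lambda(C_c+Ag)g^\top]=-\sum_jf_j\,v_je_j^\top A.\tag{17}$$
Here $f_j$ is the surface integral of the density of $N(C_c,AA^\top)$ over the facets of type $j$, divided by $\|e_j\|$. It is a function of $\Omega$ and $C_c$, and is zero on other day types. These facets lie in one hyperplane, so $0\le f_j\le K\|A^{-1}\|$.

Set $w_j=f_j+\delta$ and $H=\sum_j\mathbb E[w_j]e_je_j^\top$. By (16) and (17),
$$A^\top HA=\epsilon I.\tag{18}$$
Since $H\succeq\delta E_0$, we get $\|A\|\le Kn^{-2}$. Then (16) gives $\|A^{-1}\|\le K/\epsilon$, so
$$n^{-5}\le w_j\le Kn^9.\tag{19}$$

Let $\eta=Ag$. By (3) and (16), $0\le\eta\cdot p(\eta)\le K\|g\|$ and $\mathbb E[\eta\cdot p(\eta)]\le d\epsilon$. Splitting at $\|g\|=n$ and using the Gaussian tail gives
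$$\mathbb E[\|g\|\,\eta\cdot p(\eta)]\le Kn\epsilon.\tag{20}$$

*Step 3: An approximate first-order condition.* Abbreviate $\phi_k(C_k)$ to $\phi_k$. Define
$$\Delta_k=J_k(C_k+\eta)-J_k^*,\qquad N_k=\eta\cdot(\phi_k(C_k+\eta)-\phi_k),$$
$$\rho_k=\mathbb E_g[g(\Delta_k-N_k)].$$
Both $\Delta_k$ and $N_k$ are nonnegative. Given $\eta$, each has expectations that sum over $k$ to at most $n\,\eta\cdot p(\eta)$. Hence (20) yields
$$\sum_k\mathbb E\|\rho_k\|\le Kn^2\epsilon.\tag{21}$$

Apply (1) with $c=C_k+\eta$ and $c'=C_k$:
$$\Delta_k-N_k=\eta\cdot\phi_k+\mathbb E[(\lambda(C_c+\eta)-\lambda(C_c))\cdot(X_k-BC_k)\mid C_k,g].$$
Multiply by $g$, average over $g$, and use (17):
$$A^{-\top}\rho_k=\phi_k+\sum_je_j\,\mathbb E[f_j(e_j\cdot C_k-v_j\cdot X_k)\mid C_k].$$
Now define
$$H_k=\sum_j\mathbb E[w_j\mid C_k]e_je_j^\top,$$
$$a_k=H_k^{-1}\sum_j\mathbb E[w_j\,v_j\cdot X_k\mid C_k]e_j,\qquad \bar a_k=H^{-1}\sum_j\mathbb E[w_j\,v_j\cdot X_k]e_j.$$
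By (14), $\|a_k\|\le K$ and $\|\bar a_k\|\le K$. Substituting $f_j=w_j-\delta$ gives
$$\psi_k+H_k(C_k-a_k)=A^{-\top}\rho_k,\qquad \|\psi_k-\phi_k\|\le K\delta(1+\|C_k\|),\tag{22}$$
where $\psi_k=\phi_k-\delta\sum_je_j(e_j\cdot C_k-v_j\cdot\mathbb E[X_k])$.

*Step 4: The vectors $a_k$ are nearly deterministic.* Put
$$\theta_{kj}=\frac{\mathbb E\big[\,|\mathbb E[w_j\mid\Omega,C_k]-\mathbb E[w_j\mid\Omega]|\ \big|\ C_k\big]}{\mathbb E[w_j]},\qquad \theta_k=\sum_j\theta_{kj}.$$
Because $\Omega$ and $C_k$ are independent, conditioning on $C_k$ changes $\mathbb E[w_j]$ by at most $\theta_{kj}\mathbb E[w_j]$. It changes $\mathbb E[w_j\,v_j\cdot X_k]$ by at most $K\theta_{kj}\mathbb E[w_j]$. Now
$$H(\bar a_k-a_k)=(H\bar a_k-H_ka_k)+(H_k-H)a_k.$$
The right side is thus a combination of the $e_j$ with coefficients bounded by $K\theta_{kj}\mathbb E[w_j]$. By (14),
$$\|a_k-\bar a_k\|\le K\theta_k.\tag{23}$$

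We bound the $\theta_k$ by the entropy method behind Chang's inequality [18]. Fix $j$, and write
$$y=w_j/\mathbb E[w_j],\qquad y_0=\mathbb E[y\mid\Omega],\qquad y_k=\mathbb E[y\mid\Omega,C_k].$$
Jensen's inequality under the density $y$, followed by independence of the investments, gives
$$\mathbb E\Big[y\ln\frac{y_0\prod_k(y_k/y_0)}{y}\Big]\le\ln\mathbb E\Big[y_0\prod_k\frac{y_k}{y_0}\Big]=0.$$
Together with (19), this implies
$$\sum_k\mathbb E[y_k\ln(y_k/y_0)]\le\mathbb E[y\ln(y/y_0)]\le K\ln n.$$

Let $r_k=\mathbb E[(\sqrt{y_k}-\sqrt{y_0})^2\mid C_k]$. The inequality $(\sqrt x-\sqrt z)^2\le x\ln(x/z)-x+z$ gives $\sum_k\mathbb E[r_k]\le K\ln n$. By Cauchy–Schwarz, $\theta_{kj}\le r_k+2\sqrt{r_k}$, so $\min\{1,\theta_{kj}\}^2\le9r_k$. Summing over the finitely many $j$,
$$\sum_k\mathbb E[\min\{1,\theta_k\}^2]\le K\ln n.\tag{24}$$

*Step 5: Conclusion.* Suppose first that $\theta_k\le1/2$ and $\|C_k\|\le n^2$. Then $H_k\succeq H/2$, and (18) gives
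$$\|H_k^{-1}A^{-\top}\|=\|A(A^\top H_kA)^{-1}\|\le K/(n^2\epsilon).$$
Also $\|\psi_k\|\le K$. Since $H_k$ is positive definite, (22) yields
$$\psi_k\cdot(C_k-a_k)\le\psi_k\cdot H_k^{-1}A^{-\top}\rho_k\le K\|\rho_k\|/(n^2\epsilon).$$
Replacing $\psi_k$ by $\phi_k$ costs at most $K\delta n^4=K/n$. Replacing $a_k$ by $\bar a_k$ then costs at most $K\theta_k\|\phi_k\|$, by (23).

In all other cases, (15) gives $\phi_k\cdot(C_k-\bar a_k)\le K\|\phi_k\|$. So, almost surely,
$$\phi_k\cdot(C_k-\bar a_k)\le K\|\phi_k\|\big(\min\{1,\theta_k\}+\mathbf 1_{\{\|C_k\|>n^2\}}\big)+\frac Kn+\frac{K\|\rho_k\|}{n^2\epsilon}.$$

The left side has mean $L_k$, because $\bar a_k$ is deterministic and $\mathbb E[\phi_k]=0$. Lemma 1 and Markov's inequality give $\sum_k\Pr(\|C_k\|>n^2)\le K$. Take expectations and sum over $k$. Cauchy–Schwarz, together with (7), (21) and (24), gives
$$L\le K\sqrt{\ln n+1}+K\le K\sqrt{\ln n}.\qquad\square$$
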